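\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Jarzynski Reweighting to Every Order: Exact Jacobian-Free Transition Kernels with Optimal Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jarzynski reweighting removes the bias of a discretized sampling dynamics, but the discretization error reappears as variance of the weights. We study this variance for the escorted Langevin dynamics of flow-based generative models. With $n\gg d$ evaluations of the model in dimension $d$, the Euler--Maruyama kernels can have relative variance of order $d/n$ even when the escort is perfect. For every $p\ge1$ we construct transition kernels that use no derivative of the drift and keep the Jarzynski identity exact for every drift and step size. For a smooth perfect escort their relative variance is at most $(Cd/n)^{2p+1}$, with $C$ independent of $d$. For analytic escorts, the cost of reaching variance $\delta$ falls from $d/\delta$ to $d\,\mathrm{polylog}(1/\delta)$ evaluations. We also prove that every unbiased scheme with $16\le n\le d/8$ evaluations has relative second moment at least $e^{d/n}$ on some Gaussian model. The linear dependence on $d$ is therefore optimal. When $1\ll n\ll d$, the Euler--Maruyama kernels attain the best possible exponent on these models, including its constant.
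\end{abstract}

\section{Introduction}

An energy-based model (EBM) describes data by a density $\rho=e^{-U}/Z$ whose normalization constant is unknown. Training it, or assigning a likelihood to a data point, requires expectations under $\rho$ or the value of $Z$. Jarzynski reweighting provides both \cite{jarzynski,neal,chcv}. Walkers are driven along a path of energies $U_t$, and a weight $e^{A}$ compensates for their lag behind $\rho_t$. The method is useful only as long as the variance of this weight is moderate.

Flow-based models supply a drift $b_t$, called an escort, that is meant to carry $\rho_t$ along the path \cite{vj08,interpolants}. In continuous time a perfect escort makes the weights deterministic. In discrete time it does not. Carbone \cite[Proposition~2]{carbone} proved that the Euler--Maruyama discretization admits exact weights that involve no derivative of $b_t$. That paper also states that the increments of $A$ are $O(h^{3/2})$ in the step size $h$, and anticipates that better integrators will give every higher order. The difficulty is that the transition density of such an integrator typically contains a $d\times d$ Jacobian determinant at each step, and approximating it destroys exactness \cite{sexty}. We ask how small the variance of \emph{exact} weights can be for a given number of evaluations of the model.

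\paragraph{Main contributions.}
\begin{itemize}
\item Kernels of every order (Proposition~\ref{prop:main}). For each $p\ge1$ we give a scheme that is exact for every drift and uses a number of evaluations per step that does not depend on $d$. For a smooth perfect escort, the increments of $A$ equal those of $\log Z_t$ up to $O(h^{p+1})$, and the relative variance is at most $(Cdh)^{2p+1}$. The bound is non-asymptotic and extends to imperfect escorts. Variance $\delta$ costs $O(d\,\delta^{-1/(2p+1)})$ evaluations, and $d\,\mathrm{polylog}(1/\delta)$ in the analytic case. The Euler--Maruyama kernels need about $2d/\delta$ on a Gaussian example, which also shows that the $O(h^{3/2})$ estimate of \cite{carbone} does not hold (Lemma~\ref{lem:em}).
\item A lower bound for all schemes (Proposition~\ref{prop:lower}). No unbiased scheme, adaptive or not, has bounded variance with $o(d)$ evaluations. For $1\ll n\ll d$ evaluations we determine the optimal second moment on a family of Gaussian models: it is $\exp((2+o(1))d/n)$.
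\end{itemize}

\paragraph{Related works.}
Weights formed from forward and backward Euler--Maruyama kernels appear in \cite{cmcd,nets,rne}, as well as in \cite{carbone}. Wang et al.\ \cite{wang} observed that one step of such a log-weight contains a one-sample trace estimator. This is the term that we cancel. Sexty \cite{sexty} tested a second-order integrator whose weights either require a determinant at every step or are biased. Zhang et al.\ \cite{zhang} reduce the variance by learning the covariance of Gaussian kernels.

Exact weights of high order are available if one pays for full Jacobians, by alternating deterministic maps with equilibrium moves \cite{vj11,aft}. For a general drift each map costs $d$ Jacobian--vector products. On a product model, the usual error estimate for maps of order $r$ gives variance $O(d\,(d/n)^{2r})$ after $n$ products, hence a cost $d^{1+1/(2r)}\delta^{-1/(2r)}$. Peng and Gao \cite{fp} avoid Jacobians by adding a small noise to a flow and to its inverse. Their multi-step version \cite{fpp} uses one random probe per step and is unbiased when the derivatives of the inverse steps are exact. We know of no earlier Jacobian-free scheme for a general drift that is exact and provably has variance $o(h)$.

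We take the small-noise kernels from \cite{fp}, the alternation with equilibrium moves from \cite{vj11,aft}, and the ODE integrator from \cite{clenshaw}. Control variates for traces, and their reuse along a sequence of matrices, are established in numerical linear algebra \cite{hutchpp,dynamic}. Here an interpolated Jacobian is placed in the covariance of the forward kernel. It then acts as a control variate and cannot cause bias.

Our lower bound combines the Chapman--Robbins inequality \cite{chapman} with conditioning on a rotation-invariant matrix, a device used for matrix queries in \cite{wimmer,braverman,chewi}. Ge, Lee and Lu \cite{ge} proved a lower bound $d^{1-o(1)}\epsilon^{-2+o(1)}$ for estimating log-concave normalization constants to relative error $\epsilon$. Their algorithms have no access to an escort.

\section{Energy-Based Models and Escorts}

\paragraph{Setup and notations.}
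A prescribed protocol $\theta(t)$, $t\in[0,1]$, defines energies $U_t=U_{\theta(t)}$ on $\R^d$ and densities $\rho_t=e^{-U_t}/Z_t$. Given a drift $b_t$ and $\eps>0$, the escorted dynamics is
\begin{equation}\label{eq:sde}
dX_t=[b_t(X_t)-\eps\nabla U_t(X_t)]\,dt+\sqrt{2\eps}\,d\mathcal W_t,\qquad X_0\sim\rho_0,
\end{equation}
with $\mathcal W$ a Wiener process. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_{\op}$ for the operator norm, $\|X\|_r=(\E|X|^r)^{1/r}$, and $\br{x}=\sqrt d+|x|$. The flow of $\dot x=b_t(x)$ from time $s$ to time $t$ is $\Phi_{s,t}$, and $\cD=\partial_t+b_t\cdot\nabla$ is the derivative along it.

\paragraph{Assumptions.}
Exactness will need only measurability and $Z_t<\infty$. For the variance bounds, let $U$ and $Z$ be $C^1$ and let $b$ be smooth. The defect of the escort is
\[
R_t=\rho_t^{-1}\big(\partial_t\rho_t+\nabla\cdot(b_t\rho_t)\big)=\nabla\cdot b_t-\cD U_t-\partial_t\log Z_t ,
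\]
and the escort is \emph{perfect} if $R\equiv0$. Fix an integer $p\ge1$, put $q=4p+8$, and let $L\ge1$ and $0\le\kappa\le1$. We write $(U,b)\in\cC(p,L,\kappa)$ if, for all $t,x,y$,
\begin{gather}
|R_t(x)|\le\kappa,\qquad |\nabla U_t(x)|\le L\br x,\qquad \int e^{\br x^2/(Ld)}\rho_t(x)\,dx\le2,\tag{A1}\\
\begin{gathered}
\max\{|b_t(x)|,\,|\partial_tb_t(x)|,\,|\partial_t\nabla b_t(x)|\}\le L\br x,\\
\|\nabla b_t(x)\|_{\op}\le L,\qquad |\nabla b_t(x)-\nabla b_t(y)|\le L|x-y|,
\end{gathered}\tag{A2}\\
\|\cD^p\nabla b_t\|_{L^{16}(\rho_t)}\le p!\,L^{p+1}\sqrt d,\qquad
\|\cD^q b_t\|_{L^{16}(\rho_t)}\le q!\,L^{q+1}\sqrt d.\tag{A3}
\end{gather}
No convexity or mixing property is assumed. If (A1) and (A2) hold and the derivatives of $b$ grow at most polynomially, then (A3) holds for every $p$ after enlarging $L$. The powers of $d$ are those of an extensive system: by the inequalities of Minkowski and Jensen, the product of any number of copies of a model in $\cC(p,L,0)$ lies in $\cC(p,2L,0)$.

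Differentiation in $t$ and Liouville's formula give
\begin{equation}\label{eq:liouville}
U_s(x)-U_t(\Phi_{s,t}(x))+\log\det\nabla\Phi_{s,t}(x)=\log\frac{Z_t}{Z_s}+\int_s^tR_\tau(\Phi_{s,\tau}(x))\,d\tau .
\end{equation}
Under (A1) the image of $\rho_s$ by $\Phi_{s,t}$ therefore has density at most $e\rho_t$. So, for all $s,t\in[0,1]$ and measurable $g$,
\begin{equation}\label{eq:push}
\|g\circ\Phi_{s,t}\|_{L^{16}(\rho_s)}\le2\|g\|_{L^{16}(\rho_t)} .
\end{equation}

\paragraph{Cost.}
One \emph{evaluation} of the model at $(t,x)$ returns $U_t(x)$, $\nabla U_t(x)$ and $b_t(x)$. This is the information used by one Euler--Maruyama step. We count evaluations only, and arithmetic is taken to be exact.

\section{Preliminaries: Jarzynski reweighting}

We recall the reweighting identity of sequential Monte Carlo \cite{ddj,chcv}, in a form that lets the forward kernel depend on the past. Let $h=1/N$ and $t_k=kh$.

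\begin{defi}[Reweighted chain]\label{def:chain}
Start from $X_0=Y_0\sim\rho_0$ and $A_0=0$, and let $\cF_k$ be the history up to $X_k$. Given $\cF_k$, draw $Y_{k+1}$ from a positive density $\pi_k^{\rm forw}(\cdot\mid\cF_k)$. Then draw $X_{k+1}\sim Q_{k+1}(Y_{k+1},\cdot)$, where $Q_{k+1}$ is a Markov kernel that preserves $\rho_{t_{k+1}}$. For non-random transition densities $\pi_k^{\rm back}(y,\cdot)$, set
\begin{equation}\label{eq:A}
A_{k+1}=A_k+U_{t_k}(X_k)-U_{t_{k+1}}(Y_{k+1})+\log\frac{\pi_k^{\rm back}(Y_{k+1},X_k)}{\pi_k^{\rm forw}(Y_{k+1}\mid\cF_k)} .
\end{equation}
The normalized weight is $W_k=e^{A_k}Z_0/Z_{t_k}$.
\end{defi}

\begin{prop}\label{prop:exact}
For $0\le k\le N$ and every $f$ that is nonnegative or $\rho_{t_k}$-integrable,
\begin{equation}\label{eq:exact}
\E[W_kf(X_k)]=\E[W_kf(Y_k)]=\int f\rho_{t_k}\,dx .
\end{equation}
In particular $Z_{t_k}=Z_0\,\E[e^{A_k}]$ and $\int f\rho_{t_k}dx=\E[f(X_k)e^{A_k}]/\E[e^{A_k}]$.
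\end{prop}

\begin{proof}
It suffices to treat $f\ge0$, and the case $k=0$ is clear. By \eqref{eq:A},
\[
\E[W_{k+1}f(Y_{k+1})\mid\cF_k]=\frac{W_k}{\rho_{t_k}(X_k)}\int f(y)\rho_{t_{k+1}}(y)\,\pi^{\rm back}_k(y,X_k)\,dy .
\]
By induction, the expectation of the right-hand side is $\iint f(y)\rho_{t_{k+1}}(y)\pi_k^{\rm back}(y,x)\,dx\,dy=\int f\rho_{t_{k+1}}dy$. Applying this to $Q_{k+1}f$ gives the identity for $X_{k+1}$.
\end{proof}

The choice $f=\partial_\theta U_\theta$ gives the model term in the gradient of the cross-entropy \cite{chcv}. We measure accuracy by $\Var W_N$, the relative variance of the estimate of $Z_1$. The effective fraction of a large population of walkers is $1/(1+\Var W_N)$.

Below, $\xi,\xi_0,\xi_1,\dots$ are independent $N(0,I_d)$ vectors and $c$ is an absolute constant. We use two classical inequalities. First, a polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_r\le(r-1)\|f\|_2$ for $r\ge2$ \cite[Chapter~5]{janson}. For a fixed matrix $T$ this gives
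\begin{equation}\label{eq:gauss}
\|T\xi\|_{16}\le c|T|,\qquad \|\xi\cdot T\xi-\tr T\|_4\le c|T| .
\end{equation}
Second, martingale differences $\mu_k$ satisfy $\|\sum_k\mu_k\|_4\le c(\sum_k\|\mu_k\|_4^2)^{1/2}$, by the inequalities of Burkholder \cite{burkholder} and Minkowski.

\section{Main results}

We first compute the variance of the Euler--Maruyama weights on a Gaussian family. We then construct the new kernels. Finally, we use the same family to bound every scheme from below.

\subsection{The Euler--Maruyama Kernels}

\begin{defi}\label{def:em}
The Euler--Maruyama chain of \cite{carbone} has $X_k=Y_k$ and
\begin{align*}
\pi^{\rm forw}_k(\cdot\mid\cF_k)&=N\big(X_k+h(b_{t_k}-\eps\nabla U_{t_k})(X_k),\,2\eps hI\big),\\
\pi^{\rm back}_k(y,\cdot)&=N\big(y-h(b_{t_{k+1}}+\eps\nabla U_{t_{k+1}})(y),\,2\eps hI\big).
\end{align*}
It uses $N+1$ evaluations.
\end{defi}

For an orthogonal projector $P$ on $\R^d$, put $B=2P-I$ and
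\begin{equation}\label{eq:family}
b_t(x)=Bx,\qquad U_t(x)=\tfrac12\,x\cdot e^{-2tB}x .
\end{equation}
Then $\rho_t=N(0,e^{2tB})$, the escort is perfect, and $Z_t/Z_0=e^{t\tr B}$. Since $\cD\nabla b=0$ and $|\cD^qb_t(x)|=|x|$, these models lie in $\cC(p,100,0)$ for all $p$, $d$ and $P$.

\begin{Lemma}\label{lem:em}
For the Euler--Maruyama chain on \eqref{eq:family}, as $N\to\infty$,
\[
\log\E[W_N^2]=\frac{2d}{N}\big(1+O(N^{-1/2})\big),
\]
where the implied constant depends only on $\eps$.
\end{Lemma}

\begin{proof}
In an eigenbasis of $B$ the coordinates are independent and $W_N$ is a product. So let $d=1$ and $B=\beta=\pm1$. Put $g_k=\eps e^{-2\beta t_k}$, $\alpha=1+(\beta-g_k)h$ and $\bar\alpha=1-(\beta+g_{k+1})h$. Then $X_{k+1}=\alpha X_k+\sqrt{2\eps h}\,\xi_k$ and
\[
A_{k+1}-A_k=\frac{g_kX_k^2-g_{k+1}X_{k+1}^2}{2\eps}+\frac{\xi_k^2}2-\frac12\Big(\bar\alpha\xi_k+\frac{\alpha\bar\alpha-1}{\sqrt{2\eps h}}X_k\Big)^2 .
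\]
Insert $g_{k+1}=g_k(1-2\beta h)+O(h^2)$ and $\alpha\bar\alpha-1=-2g_kh+O(h^2)$. With deterministic coefficients, we get
\begin{equation}\label{eq:emstep}
A_{k+1}-A_k=\big(\beta h+O(h^2)\big)\xi_k^2+O(h^{3/2})X_k\xi_k+O(h^2)X_k^2 .
\end{equation}
The $X_k$ are centered Gaussians of bounded variance, and the products $X_k\xi_k$ are orthogonal in $L^2$. Hence $S=\log W_N$ equals $\beta h\sum_k(\xi_k^2-1)$ up to $O(h)$ in $L^2$, and $\|S\|_2=\sqrt{2h}+O(h)$. As $S$ is a Gaussian polynomial of degree two,
\[
\|e^S-1-S\|_2\le\sum_{j\ge2}\frac{\|S\|_{2j}^j}{j!}\le\sum_{j\ge2}(2e\|S\|_2)^j=O(h).
\]
Therefore $\E[W_N^2]=1+\|e^S-1\|_2^2=1+2h+O(h^{3/2})$.
\end{proof}

A small variance $\delta$ is thus reached at $N\approx2d/\delta$, whatever the value of $\eps$. Summing \eqref{eq:emstep} over the coordinates gives $A_{k+1}-A_k=h\,\xi_k\cdot B\xi_k+O(h^{3/2})$, which is of order $h$ even when $Z_t$ is constant. The estimate $O(h^{3/2})$ in \cite[Lemma~2]{carbone} comes from replacing $\xi_k\cdot\nabla b\,\xi_k$ by $\nabla\cdot b$, and these agree only in expectation. The exactness proved there is not affected.

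\subsection{Transition Kernels of Arbitrary Order}

The term $h\,\xi\cdot\nabla b\,\xi$ arises because the flow deforms the noise while both kernels treat it as isotropic. We will deform the forward noise accordingly. One Jacobian of $b$ costs $d+1$ evaluations by finite differences, so we compute only $p$ of them in each block of $d$ steps and interpolate in time. The Langevin moves are postponed to the end of the block, which keeps the trajectory close to a smooth curve inside it.

Let $\cI_m$ denote interpolation by a polynomial of degree less than $m$ at the $m$ Chebyshev nodes of a time interval. Its Lebesgue constant is at most $1+\frac2\pi\log m\le m$ \cite{rivlin}. On an interval of length $\Delta$, comparison with a Taylor polynomial therefore gives
\begin{equation}\label{eq:interp}
\sup|g-\cI_mg|\le(m+1)\frac{\Delta^{m-1}}{(m-1)!}\int|g^{(m)}(\tau)|\,d\tau .
\end{equation}

\begin{defi}[Numerical flow]\label{def:flow}
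For $\tau$ between $s$ and $t$, let $y_0(\tau)=x$ and
\[
y_{i+1}(\tau)=x+\int_s^\tau\cI_q\big[b_\cdot(y_i(\cdot))\big](\tau')\,d\tau' .
\]
Set $\Psi_{s,t}(x)=y_q(t)$, which costs $q^2$ evaluations. The backward map is $G_k=\Psi_{t_{k+1},t_k}$. The forward map $F_k(x)$ is the $q$-th iterate of $y\mapsto y+x-G_k(y)$, started at $y=x$.
\end{defi}

\begin{defi}[Chain of order $p$]\label{def:main}
Let $N$ be a multiple of $d$, $H=dh$ and $\sigma=h^{p+2}$. For $a=0,d,\dots,N-d$, perform the following three operations.
\begin{enumerate}
\item Let $\tau_1,\dots,\tau_p$ be the Chebyshev nodes of $[t_a,t_a+H]$ and $z_i=\Psi_{t_a,\tau_i}(X_a)$. Let $\widehat B(t)$ be the matrix polynomial of degree less than $p$ such that, for the coordinate vectors $e_l$,
\[
\widehat B(\tau_i)e_l=\sigma^{-1}\big(b_{\tau_i}(z_i+\sigma e_l)-b_{\tau_i}(z_i)\big).
\]
\item For $k=a,\dots,a+d-1$, let $M_k=M(t_{k+1})$, where $\dot M=\widehat BM$ and $M(t_k)=I$. Set
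\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
Y_{k+1}&=F_k(X_k)+\sigma M_k\xi_k,\qquad \bar\xi_k=\sigma^{-1}\big(G_k(Y_{k+1})-X_k\big),\\
A_{k+1}&=A_k+U_{t_k}(X_k)-U_{t_{k+1}}(Y_{k+1})+\int_{t_k}^{t_{k+1}}\tr\widehat B\,dt+\frac{|\xi_k|^2-|\bar\xi_k|^2}{2},
\end{aligned}\right.
\end{equation}
and $X_{k+1}=Y_{k+1}$ if $k+1<a+d$.
\item Draw $X_{a+d}\sim Q_{a+d}(Y_{a+d},\cdot)$, for any Markov kernel $Q_{a+d}$ that preserves $\rho_{t_{a+d}}$.
\end{enumerate}
\end{defi}

If $Q_{a+d}$ consists of $d$ Metropolis-adjusted Langevin steps of size $\eps h$, the chain is a splitting of \eqref{eq:sde} into its transport and Langevin parts. With this choice, or with the identity kernel, it uses at most $2q^3N$ evaluations. Indeed, each step uses $q^3+q^2+2$, and each block adds at most $p(q^2+d+1)+d+1$.

\begin{prop}[Main result]\label{prop:main}
Consider the chain of order $p\ge1$, with any invariant kernels $Q$.
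\begin{enumerate}
\item[(i)] The identities \eqref{eq:exact} hold for every measurable drift $b$ and every multiple $N$ of $d$.
\item[(ii)] There is an absolute constant $c_*$ with the following property. Let $(U,b)\in\cC(p,L,\kappa)$, $C_*=(qL)^{c_*}$ and $N\ge C_*d$. Then, for all $k\le N$,
\begin{equation}\label{eq:main}
\sqrt{\Var W_k}\le e^\kappa-1+\Big(\frac{C_*d}{N}\Big)^{p+1/2}.
\end{equation}
For a perfect escort ($\kappa=0$) this reads $\Var W_k\le(C_*d/N)^{2p+1}$. In that case we also have, for $k<N$,
\begin{equation}\label{eq:local}
\Big\|A_{k+1}-A_k-\log\frac{Z_{t_{k+1}}}{Z_{t_k}}\Big\|_4\le\sqrt d\,(C_*d)^p\,h^{p+1}.
\end{equation}
\end{enumerate}
\end{prop}

From now on $C$ denotes a number, varying from line to line, that is at most $(qL)^c$ for an absolute $c$. The proof uses the following properties of the integrator, which are verified in Appendix~\ref{app:flow}.

\begin{Lemma}\label{lem:flow}
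Let $(U,b)\in\cC(p,L,\kappa)$, $\Delta=|t-s|$ and $\vartheta=qL\Delta\le1/4$. Then:
\begin{enumerate}
\item[(a)] both $\Xi=\Psi_{s,t}$ and $\Xi=\Phi_{s,t}$ satisfy
\[
|\Xi(x)-x|\le2\vartheta\br x,\quad \|\nabla\Xi(x)-I\|_{\op}\le2\vartheta,\quad |\nabla\Xi(x)-\nabla\Xi(x')|\le3\vartheta|x-x'|;
\]
\item[(b)] $|\Psi_{s,t}(x)-\Phi_{s,t}(x)|+|\nabla\Psi_{s,t}(x)-\nabla\Phi_{s,t}(x)|\le C\Delta^2\br x$;
\item[(c)] $\|\Psi_{s,t}-\Phi_{s,t}\|_{L^{16}(\rho_s)}\le C\vartheta^q\sqrt d$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The matrix $M_k$ is $\cF_k$-measurable and invertible, and $\log\det M_k=\int_{t_k}^{t_{k+1}}\tr\widehat B\,dt$. Hence \eqref{eq:scheme} is \eqref{eq:A} with
\[
\pi_k^{\rm forw}(\cdot\mid\cF_k)=N\big(F_k(X_k),\sigma^2M_kM_k^T\big),\qquad \pi_k^{\rm back}(y,\cdot)=N\big(G_k(y),\sigma^2I\big).
\]
Part (i) follows from Proposition~\ref{prop:exact}.

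For (ii), note that $h\le H\le1/C_*$. We will use finitely many conditions of the form $CH\le1$, and all of them hold if $c_*$ is large enough. In particular, Lemma~\ref{lem:flow} applies whenever $\Delta\le H$, and $2qLh\le\sqrt h$, so that
\begin{equation}\label{eq:sigma}
(2qLh)^q\le h^{q/2}=\sigma^2 .
\end{equation}

\medskip\noindent\emph{Step 1: decomposition of one increment.}
Define
\[
\ell_k=A_{k+1}-A_k-\log\frac{Z_{t_{k+1}}}{Z_{t_k}}-\int_{t_k}^{t_{k+1}}R_t(\Phi_{t_k,t}(X_k))\,dt,\qquad S_j=\sum_{k<j}\ell_k ,
\]
so that $|\log W_j-S_j|\le\kappa$. Fix $k$ and drop it from the notation when possible. Write $\Phi=\Phi_{t_k,t_{k+1}}$, $x=X_k$, $y=\Phi(x)$, $Y=Y_{k+1}$, $J=\nabla\Phi(x)$, and
\begin{gather*}
\Lambda=J^{-1}M-I,\qquad r=\bar\xi-(I+\Lambda)\xi,\qquad w=F(x)-y,\\
u=U_{t_{k+1}}(y)-U_{t_{k+1}}(Y),\qquad \eta(\cdot)=|G(\cdot)-\Phi^{-1}(\cdot)| .
\end{gather*}
By (A2), applied to each column,
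\begin{equation}\label{eq:fd}
|\widehat B(\tau_i)-\nabla b_{\tau_i}(z_i)|\le L\sigma\sqrt d\le L .
\end{equation}
Thus $\|\widehat B\|_{\op}\le2pL$ on the block, and $\|M-I\|_{\op}$ and $\|\Lambda\|_{\op}$ are at most $Ch\le1/32$. By \eqref{eq:liouville},
\[
\ell=u+\log\det(I+\Lambda)+\tfrac12|\xi|^2-\tfrac12|(I+\Lambda)\xi+r|^2 .
\]
Since $|\log\det(I+\Lambda)-\tr\Lambda|\le|\Lambda|^2$, we obtain
\begin{equation}\label{eq:split}
\ell=\mu+v,\qquad \mu=\tr\Lambda-\xi\cdot\Lambda\xi,\qquad |v|\le|u|+|\Lambda|^2+|\Lambda\xi|^2+2|r||\xi|+|r|^2 .
\end{equation}
The $\mu_k$ are martingale differences, because $\Lambda_k$ is $\cF_k$-measurable.

The iteration that defines $F$ contracts by the factor $2qLh$, and its first increment is at most $2qLh\br x$. By \eqref{eq:sigma},
\begin{equation}\label{eq:inverse}
|G(F(x))-x|\le\sigma^2\br x .
\end{equation}
As $\|\nabla G-I\|_{\op}\le1/2$, we have $|w|\le2|G(F(x))-G(y)|$. Together with Lemma~\ref{lem:flow}(b), (A1) and $Y-y=w+\sigma M\xi$, this gives
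\begin{equation}\label{eq:wu}
|w|\le2\sigma^2\br x+2\eta(y)\le Ch^2\br x,\qquad |u|\le C(\br x+|\xi|)(|w|+\sigma|\xi|).
\end{equation}

\medskip\noindent\emph{Step 2: exponential moments.}
We show that
\begin{equation}\label{eq:expmom}
\E e^{\lambda S_j}\le2\qquad\text{for }|\lambda|\le4,\ 0\le j\le N .
\end{equation}
We start from
\[
r=\sigma^{-1}\big(G(F(x))-x\big)+\int_0^1\big[\nabla G(F(x)+s\sigma M\xi)-J^{-1}\big]M\xi\,ds .
\]
Let $T=(\nabla G(F(x))-J^{-1})M$. Since $J^{-1}=(\nabla\Phi^{-1})(y)$, Lemma~\ref{lem:flow}(a),(b) and \eqref{eq:wu} give $|T|\le Ch^2\br x$. By \eqref{eq:inverse} and Lemma~\ref{lem:flow}(a), we have both
\[
|r|\le\sigma\br x+Ch|\xi|\qquad\text{and}\qquad |r|\le\sigma\br x+|T\xi|+Ch\sigma|\xi|^2 .
\]
Write $\E_k=\E[\,\cdot\mid\cF_k]$ and $\omega_k=h^2\br{X_k}^2\ge h^2d$, and recall that $\sigma\le h^3$ and $hd\le1$. The second bound on $r$ and \eqref{eq:gauss} give $(\E_k|r|^4)^{1/4}\le Ch^2\br x$. Moreover $|\Lambda|^2\le Ch^2d$ and $|u|\le C\omega_k+Ch^2|\xi|^2$. Inserting the two bounds on $r$ in \eqref{eq:split} yields, respectively,
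\begin{equation}\label{eq:crude}
|\mu|+|v|\le C\omega_k+Ch(d+|\xi|^2),\qquad (\E_kv^2)^{1/2}\le C\omega_k .
\end{equation}
Let $|\lambda|\le8$, and let $\nu_i$ be the eigenvalues of the symmetric part of $\Lambda$. Then $|\lambda\nu_i|\le1/4$, and
\[
\E_ke^{\lambda\mu}=\prod_ie^{\lambda\nu_i}(1+2\lambda\nu_i)^{-1/2}\le e^{2\lambda^2|\Lambda|^2}\le e^{C\omega_k}.
\]
Next, $e^{\lambda\ell}\le e^{\lambda\mu}+8|v|e^{8(|\mu|+|v|)}$, and $\E e^{Ch(d+|\xi|^2)}\le4$ because $H$ is small. So \eqref{eq:crude} and the Cauchy--Schwarz inequality give
\[
\E_ke^{\lambda\ell_k}\le(1+C\omega_k)e^{C\omega_k}\le e^{C_1\omega_k}\qquad(|\lambda|\le8),
\]
for some $C_1\le(qL)^c$. For $|\lambda|\le4$, the process $\exp(2\lambda S_j-C_1\sum_{k<j}\omega_k)$ is therefore a supermartingale. The Cauchy--Schwarz inequality, Jensen's inequality and $jh\le1$ give, for $j\ge1$,
\begin{equation}\label{eq:boot}
\big(\E e^{\lambda S_j}\big)^2\le\E\exp\Big(C_1\sum_{k<j}\omega_k\Big)\le\max_{k<j}\E\exp\big(C_1h\br{X_k}^2\big).
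\end{equation}

We now prove \eqref{eq:expmom} by induction, the case $j=0$ being trivial. If it holds at index $k$, then $\E W_k^{-1}\le2e$. For $g\ge0$, the exact identity \eqref{eq:exact} then gives
\begin{equation}\label{eq:change}
\E g(X_k)\le\big(\E[W_kg(X_k)^2]\big)^{1/2}\big(\E W_k^{-1}\big)^{1/2}\le\sqrt{2e}\,\|g\|_{L^2(\rho_{t_k})},
\end{equation}
and the same bound holds for $Y_k$. Take $g=\exp(C_1h\br\cdot^2)$. Since $2C_1LH\le1$, (A1) gives $\|g\|_{L^2(\rho_{t_k})}\le\sqrt2$. So if \eqref{eq:expmom} holds at all indices $k<j$, the right-hand side of \eqref{eq:boot} is at most $2\sqrt e<4$. This closes the induction.

Consequently \eqref{eq:change} holds for all $k\le N$. Applied to $|g|^8$, it gives
\begin{equation}\label{eq:transfer}
\max\{\|g(X_k)\|_8,\ \|g(Y_k)\|_8\}\le2\|g\|_{L^{16}(\rho_{t_k})} .
\end{equation}

\medskip\noindent\emph{Step 3: bounds of high order.}
Lemma~\ref{lem:flow}(c) and \eqref{eq:sigma} give $\|\eta\|_{L^{16}(\rho_{t_{k+1}})}\le C\sigma^2\sqrt d$. By \eqref{eq:transfer}, \eqref{eq:push}, (A1) and \eqref{eq:wu},
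\[
\|\br x\|_8\le C\sqrt d,\qquad \|\eta(Y)\|_8+\|\eta(y)\|_8+\|w\|_8\le C\sigma^2\sqrt d .
\]
This time we expand $\bar\xi$ around the exact flow:
\[
\sigma\bar\xi=[G(Y)-\Phi^{-1}(Y)]+[\Phi^{-1}(Y)-\Phi^{-1}(Y-w)]+[\Phi^{-1}(y+\sigma M\xi)-\Phi^{-1}(y)] .
\]
By Lemma~\ref{lem:flow}(a), the last bracket is within $Ch\sigma^2|\xi|^2$ of $\sigma J^{-1}M\xi$. Hence $|r|\le\sigma^{-1}(\eta(Y)+2|w|)+Ch\sigma|\xi|^2$. With \eqref{eq:wu} we conclude that
\begin{equation}\label{eq:fine}
\|r\|_8\le C\sigma\sqrt d,\qquad \|Y-y\|_8\le C\sigma\sqrt d,\qquad \|u\|_4\le C\sigma d .
\end{equation}

It remains to bound $\Lambda$. Put $\gamma=(qLH)^p\le1$, and note that $d\sigma\le\gamma$ and $\sigma\le\gamma h^2$. Let $a$ be the first index of the block that contains $k$, and set
\[
z(t)=\Phi_{t_a,t}(X_a),\qquad B(t)=\nabla b_t(z(t)).
\]
Fix $t\in[t_k,t_{k+1}]$. Three errors separate $\widehat B(t)$ from $\nabla b_t(\Phi_{t_k,t}(X_k))$.
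\begin{itemize}
\item Interpolation. We have $B^{(p)}(t)=(\cD^p\nabla b_t)(z(t))$. By \eqref{eq:interp}, \eqref{eq:transfer}, \eqref{eq:push} and (A3), $\|B(t)-\cI_pB(t)\|_8\le C(LH)^p\sqrt d$.
\item Values at the nodes. By \eqref{eq:fd}, (A2), Lemma~\ref{lem:flow}(c) and \eqref{eq:transfer}, $\|\widehat B(\tau_i)-B(\tau_i)\|_8\le C(\sigma+(qLH)^q)\sqrt d$. Since $|\widehat B(t)-\cI_pB(t)|\le p\sum_i|\widehat B(\tau_i)-B(\tau_i)|$, the same bound holds for $\|\widehat B(t)-\cI_pB(t)\|_8$.
\item Deviation from the curve. No kernel $Q$ acts inside the block, and flows over times at most $H$ are $2$-Lipschitz. Telescoping gives
\[
|\Phi_{t_k,t}(X_k)-z(t)|\le2\sum_{i=a}^{k-1}|Y_{i+1}-\Phi_{t_i,t_{i+1}}(X_i)| .
\]
By (A2) and \eqref{eq:fine}, $\|\nabla b_t(\Phi_{t_k,t}(X_k))-B(t)\|_8\le Cd\sigma\sqrt d$.
\end{itemize}
Each error is at most $C\gamma\sqrt d$. The matrices $M$ and $J$ are the propagators over $[t_k,t_{k+1}]$ of the linear equations with coefficients $\widehat B(t)$ and $\nabla b_t(\Phi_{t_k,t}(X_k))$. The propagators of both equations over subintervals have operator norm at most $2$, and so does $J^{-1}$. Duhamel's formula gives
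\begin{equation}\label{eq:Lambda}
\|\Lambda\|_8\le8\int_{t_k}^{t_{k+1}}\big\|\widehat B(t)-\nabla b_t(\Phi_{t_k,t}(X_k))\big\|_8\,dt\le C\gamma h\sqrt d .
\end{equation}

\medskip\noindent\emph{Step 4: summation.}
By \eqref{eq:split}, \eqref{eq:gauss}, \eqref{eq:fine} and \eqref{eq:Lambda},
\[
\|\mu_k\|_4\le C\gamma h\sqrt d,\qquad \|v_k\|_4\le C(\gamma^2h^2d+\sigma d)\le C\gamma h^2d .
\]
Thus $\|\ell_k\|_4\le C(qLH)^ph\sqrt d$, which proves \eqref{eq:local} when $C_*\ge CqL$. Burkholder's inequality gives, for $j\le N$,
\[
\|S_j\|_4\le C\gamma h\sqrt{Nd}+C\gamma Nh^2d\le C\gamma\sqrt H .
\]
Since $|e^s-1|\le|s|(1+e^s)$, \eqref{eq:expmom} yields $\|e^{S_j}-1\|_2\le3\|S_j\|_4$. Finally $\E W_j=1$ and $|\log W_j-S_j|\le\kappa\le1$, so
\[
\sqrt{\Var W_j}=\|W_j-1\|_2\le e^\kappa-1+e\,\|e^{S_j}-1\|_2\le e^\kappa-1+C(qLH)^p\sqrt H .
\]
This is \eqref{eq:main} when $C_*\ge CqL$.
\end{proof}

The constant $C_*$ is polynomial in $p$, so the order can grow with the required accuracy.

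\begin{cor}\label{cor:cost}
Let $0<\delta<1$.
\begin{enumerate}
\item[(i)] On $\cC(p,L,0)$, exact weights with $\Var W_N\le\delta$ are obtained from at most $(qL)^c\,d\,\delta^{-1/(2p+1)}$ evaluations.
\item[(ii)] Suppose that $(U,b)\in\cC(p,Lp^\alpha,0)$ for all $p$ and some $\alpha\ge0$. This is an analytic bound on the derivatives if $\alpha=0$ and a Gevrey bound otherwise. Then $d\,\big(2L\log(e/\delta)\big)^{c(1+\alpha)}$ evaluations suffice.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), take $N=d\lceil C_*\delta^{-1/(2p+1)}\rceil$ in Proposition~\ref{prop:main}. The chain uses at most $2q^3N$ evaluations. For (ii), apply (i) with $p=\lceil\log(1/\delta)\rceil$, for which $\delta^{-1/(2p+1)}\le e$.
\end{proof}

\subsection{A Lower Bound for All Reweighting Schemes}

Proposition~\ref{prop:main} improves on the Euler--Maruyama kernels only once $N$ exceeds a multiple of $d$. We now show that no scheme avoids this threshold.

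\begin{defi}
An \emph{unbiased scheme with $n$ evaluations} is a randomized algorithm that receives $X_0\sim N(0,I_d)$, evaluates the model at no more than $n$ adaptively chosen points $(t,x)$, and returns $\widehat Z\ge0$ with $\E\widehat Z=Z_1/Z_0$ for every model \eqref{eq:family}.
\end{defi}

Any chain of Definition~\ref{def:chain} that is implemented with $n$ evaluations gives such a scheme, with $\widehat Z=e^{A_N}$.

\begin{prop}\label{prop:lower}
Let $d$ be even, and let $m\ge1$ be an integer with $d>2n+4m+2$. For every unbiased scheme with $n$ evaluations there is a projector $P$ of rank $d/2$, for which $Z_1/Z_0=1$, such that
\begin{equation}\label{eq:lower}
\log\E[\widehat Z^2]\ge4m-\frac{2nm^2}{d-2n-4m-2}.
\end{equation}
In particular, for a suitable $P$ of rank $d/2$:
\begin{enumerate}
\item[(i)] $\E[\widehat Z^2]\ge e^{d/n}$ if $16\le n\le d/8$;
\item[(ii)] $\log\E[\widehat Z^2]\ge(2-o(1))\,d/n$ if $n\to\infty$ and $n/d\to0$.
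\end{enumerate}
\end{prop}

\begin{proof}
For the model \eqref{eq:family} we have $b_t(x)=2Px-x$, $\nabla U_t(x)=e^{-2t}Px+e^{2t}(x-Px)$ and $U_t(x)=\frac12x\cdot\nabla U_t(x)$. An evaluation at $(t,x)$ therefore reveals only $Px$. We may assume that exactly $n$ evaluations are made. Let $\zeta$ collect $X_0$ and the internal randomness of the scheme, which are independent of $P$. For $l\in\{0,m\}$, let $\mathbb P^{(l)}$ be the law of the experiment when $P$ is uniformly distributed among projectors of rank $d/2+l$.

\medskip\noindent\emph{Step 1: what the evaluations reveal.}
We construct numbers $\beta_j$ and orthonormal vectors $u_j,u_j'$ for $0\le j<n$. Let $V_j$ be the span of $\{u_i,u_i':i<j\}$, and let $\mathcal G_j$ be generated by $\zeta$ and $(\beta_i,u_i')_{i<j}$. We maintain two properties, both trivial for $j=0$:
\begin{itemize}
\item $V_j$ contains the first $j$ query points and is invariant under $P$. Both $V_j$ and the restriction of $P$ to it are $\mathcal G_j$-measurable.
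\item Given $\mathcal G_j$, the restriction of $P$ to $V_j^\perp$ is a uniform projector of rank $d/2+l-j$.
\end{itemize}
The next query point $x$ is $\mathcal G_j$-measurable. Choose, by a fixed rule, a unit vector $u_j\in V_j^\perp$ with $x\in V_j+\R u_j$. Put $\beta_j=u_j\cdot Pu_j=|Pu_j|^2$. Since $\dim V_j^\perp=d-2j$, the conditional law of $\beta_j$ is
\begin{equation}\label{eq:beta}
\mathrm{Beta}(a_j+l/2,\ a_j-l/2),\qquad a_j=d/4-j/2 .
\end{equation}
Both parameters are positive, so $0<\beta_j<1$ almost surely. Define the unit vector $u_j'\in V_j^\perp\cap u_j^\perp$ by
\[
Pu_j=\beta_ju_j+\sqrt{\beta_j(1-\beta_j)}\,u_j' .
\]
The conditional law of $P$ is invariant under the orthogonal maps of $V_j^\perp$ that fix $u_j$. Hence, given $\mathcal G_j$ and $\beta_j$, the vector $u_j'$ is uniform on the unit sphere of $V_j^\perp\cap u_j^\perp$, for both values of $l$.

The plane spanned by $u_j$ and $u_j'$ is also spanned by $Pu_j$ and $u_j-Pu_j$. It is thus invariant under $P$, which acts on it as the projector onto $Pu_j$. This gives the first property at $j+1$. Conjugating $P$ by an orthogonal map of $V_{j+1}^\perp$ does not change $(\beta_j,u_j')$. The conditional law of $P$ on $V_{j+1}^\perp$ is therefore invariant under all such maps, hence uniform. This gives the second property.

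\medskip\noindent\emph{Step 2: the likelihood ratio.}
The output $\widehat Z$ is $\mathcal G_n$-measurable. By Step 1 the $\beta_j$ are independent, and only their laws depend on $l$. On $\mathcal G_n$, the density of $\mathbb P^{(m)}$ with respect to $\mathbb P^{(0)}$ is therefore $\mathcal L=\prod_{j<n}\mathcal L_j(\beta_j)$, where $\mathcal L_j$ is the ratio of the two densities \eqref{eq:beta}. With $a=a_j>m+1$, the Beta integral gives
\[
\E^{(0)}[\mathcal L_j(\beta_j)^2]=\frac{\Gamma(a+m)\Gamma(a)}{\Gamma(a+m/2)^2}\cdot\frac{\Gamma(a-m)\Gamma(a)}{\Gamma(a-m/2)^2}.
\]
The logarithm of each factor is a second difference of $\log\Gamma$ with step $m/2$, at points of $[a-m,\infty)$. For $s>1$ we have $(\log\Gamma)''(s)=\sum_{i\ge0}(s+i)^{-2}\le1/(s-1)$. Moreover $a_j-m-1\ge(d-2n-4m-2)/4$. Hence
\[
\log\E^{(0)}[\mathcal L^2]\le\sum_{j<n}\frac{m^2}{2(a_j-m-1)}\le\frac{2nm^2}{d-2n-4m-2}.
\]

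\medskip\noindent\emph{Step 3: unbiasedness.}
A projector of rank $d/2+m$ has $\tr B=2m$, and so $Z_1/Z_0=e^{2m}$. As in \cite{chapman},
\[
e^{4m}=\big(\E^{(m)}\widehat Z\big)^2=\big(\E^{(0)}[\widehat Z\mathcal L]\big)^2\le\E^{(0)}[\widehat Z^2]\,\E^{(0)}[\mathcal L^2].
\]
The average of $\E[\widehat Z^2]$ over projectors of rank $d/2$ thus satisfies \eqref{eq:lower}. Hence at least one such projector does.

For (i), take $m=\lfloor d/(2n)\rfloor$. Then $m=\nu d/n$ with $\frac25\le\nu\le\frac12$, and
\[
d-2n-4m-2\ge d\big(1-\tfrac14-\tfrac18-\tfrac1{64}\big)\ge\tfrac35d .
\]
The right-hand side of \eqref{eq:lower} is at least $(4\nu-\frac{10}3\nu^2)\,d/n\ge d/n$. For (ii), take $m=\lfloor d/n\rfloor$. Then $m=(1-o(1))d/n$ and the denominator in \eqref{eq:lower} is $(1-o(1))d$.
\end{proof}

The bound still holds if the scheme may also request Jacobian--vector products of $b$, each counted as one evaluation, since such a product is again one multiplication by $P$.

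\section{Discussion and Future Perspectives}

The choice of kernel depends on how the budget $n$ compares with the dimension. For $1\ll n\ll d$, Lemma~\ref{lem:em} and Proposition~\ref{prop:lower}(ii) show that the best worst-case value of $\log\E[W_N^2]$ on the family \eqref{eq:family} is $(2+o(1))d/n$, and that the kernels of \cite{carbone} attain it. For $n\gg d$, the variance of those kernels decays only like $d/n$, while Proposition~\ref{prop:main} achieves any power of $d/n$ from the same kind of evaluations. On the analytic class $\bigcap_p\cC(p,L,0)$, with $L\ge100$ and even $d\ge128$, the least number $n^*$ of evaluations that guarantees exact weights of variance at most $\delta<1$ satisfies
\[
\frac d8<n^*\le d\,\big(2L\log(e/\delta)\big)^c .
\]

Estimate \eqref{eq:local} shows that every order anticipated in \cite{carbone} can be reached, once the deterministic increment of $\log Z_t$ is subtracted. It is reached by matching the noise to the flow. We make no claim that the chain approximates the paths of \eqref{eq:sde} to high order, and the weights do not require it.

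Our bounds count evaluations. The chain also stores $p$ matrices of size $d\times d$, solves a linear equation $\dot M=\widehat BM$ at each step, and must resolve differences of size $h^{p+2}$. We have not tested it numerically, and we have not optimized the constants or the smoothness order $4p+8$. For a learned escort, \eqref{eq:main} guarantees a gain only until the discretization term falls below $e^\kappa-1$. Two questions remain open: the optimal dependence on $\delta$ for a given smoothness, and whether high order can be achieved with memory linear in $d$.

\appendix

\section{Estimates for the numerical flow}\label{app:flow}

We prove Lemma~\ref{lem:flow}. All suprema are over $\tau$ between $s$ and $t$. For functions with values in any normed space, the operator $g\mapsto\int_s^{\,\cdot}\cI_qg$ has norm at most $q\Delta$ in the supremum norm.

\paragraph{Part (a).}
Differentiating the recursion of Definition~\ref{def:flow} in $x$ gives
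\[
\nabla y_{i+1}(\tau)=I+\int_s^\tau\cI_q\big[\nabla b_\cdot(y_i)\,\nabla y_i\big](\tau')\,d\tau' .
\]
Let $\alpha_i$ denote either $\sup|y_i-x|/\br x$ or $\sup\|\nabla y_i-I\|_{\op}$. In both cases $\alpha_0=0$, and (A2) gives $\alpha_{i+1}\le\vartheta(1+\alpha_i)$. Hence $\alpha_i\le2\vartheta\le1/2$.

For $x\ne x'$, let $\lambda_i=\sup|\nabla y_i(x)-\nabla y_i(x')|/|x-x'|$. Then $\lambda_0=0$. Since $\|\nabla y_i\|_{\op}\le3/2$, (A2) gives $\lambda_{i+1}\le\vartheta(9/4+\lambda_i)$. Hence $\lambda_i\le3\vartheta$.

The exact trajectory solves the same integral equations without $\cI_q$. It therefore satisfies $\alpha\le\vartheta(1+\alpha)$ and $\lambda\le\vartheta(9/4+\lambda)$, which give the same bounds.

\paragraph{Part (b).}
Let $y$ be any of the $y_i$ or the exact trajectory. By (a), (A2) and $|\nabla b|\le L\sqrt d\le L\br x$,
\[
|b_\tau(y(\tau))-b_s(x)|+|\nabla b_\tau(y(\tau))\nabla y(\tau)-\nabla b_s(x)|\le C\Delta\br x .
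\]
The operator $\cI_q$ reproduces constants. So $\Psi_{s,t}(x)$ and $\Phi_{s,t}(x)$ are both within $C\Delta^2\br x$ of $x+(t-s)b_s(x)$, and their Jacobians are both within $C\Delta^2\br x$ of $I+(t-s)\nabla b_s(x)$.

\paragraph{Part (c).}
Let $g(\tau)=b_\tau(\Phi_{s,\tau}(x))$ and $\epsilon_i=\sup|y_i(\tau)-\Phi_{s,\tau}(x)|$. Then $\epsilon_0\le\br x$ and $\epsilon_{i+1}\le\vartheta\epsilon_i+\Delta\sup|g-\cI_qg|$. Hence
\[
|\Psi_{s,t}(x)-\Phi_{s,t}(x)|\le\vartheta^q\br x+2\Delta\sup|g-\cI_qg| .
\]
By (A1), $\|\br\cdot\|_{L^{16}(\rho_s)}\le C\sqrt d$. Moreover $g^{(q)}(\tau)=(\cD^qb_\tau)(\Phi_{s,\tau}(x))$. So \eqref{eq:interp}, Minkowski's inequality, \eqref{eq:push} and (A3) give
\[
\big\|\sup|g-\cI_qg|\big\|_{L^{16}(\rho_s)}\le2q(q+1)L\,(L\Delta)^q\sqrt d\le C\vartheta^q\sqrt d ,
\]
which completes the proof. \qed

\end{document}
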